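# Recovering quantum gates from few average gate fidelities with shallow circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A unitary gate on $n$ qubits can be stably reconstructed from order $d^2\log d$ average gate fidelities with uniformly random Clifford gates, where $d=2^n$. On a line of qubits, such reference gates have depth linear in $n$. In this work we determine how much of this depth is needed. For every $\delta>0$, random Clifford circuits of *constant* depth allow for the reconstruction of all unitary gates from $O(d^{2+\delta})$ fidelities, with noise amplified by an additional factor $O(d^\delta)$. At depth $O(\log n)$, the optimal number $O(d^2)$ suffices and the additional factor is constant. The guarantee extends to channels of approximately low Kraus rank, unital or not. Conversely, we prove a lower bound for arbitrary circuits on a line and arbitrary algorithms. It shows that the best exponent at depth $t$ is $\delta=2^{-\Theta(t)}$ and that logarithmic depth is necessary for the optimal scaling. As a side result, a single layer of two-qubit Clifford gates already identifies every unitary gate. The proofs combine a one-sided comparison with Gaussian circuits, the fourth moments of the Clifford group and a potential function from online learning.

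## I. Introduction

A tomographic description of a quantum gate shows which errors occur, and not only how large they are. Its cost has two components: the number of measurement settings and the complexity of each setting. For the first, compressed sensing exploits that good gates have approximately low Kraus rank. For the second, one wishes to use short circuits.

*Average gate fidelities* (AGFs) are a natural type of data, since randomised benchmarking gives access to them. Kimmel et al. [1] showed that the AGFs with Clifford gates determine the unital part of a channel. Kimmel and Liu [2] introduced a compressive version. Roth et al. [3] proved that $O(d^2\log d)$ AGFs with uniformly random Clifford gates suffice for the stable reconstruction of all unitary gates. They also noted an extension to unital channels of Kraus rank $r$ with $O(r^5d^2\log d)$ AGFs. The acquisition of these data was later improved [4], but to our knowledge the recovery guarantee was not. In the related problem of state recovery, there are guarantees with a cubic rank dependence and a logarithmic factor for Clifford orbits [5] and projective 3-designs [6]. The optimal scaling is known for 4-designs [7].

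A second line of work reduces the depth of measurements. Two layers of gates on logarithmically many qubits form approximate designs [8]. Clifford circuits of this shape allow for state tomography with a nearly optimal [9] or optimal [10] number of copies. The measurements in these protocols are informationally complete. The situation for AGFs is different: at any fixed depth, they probe an exponentially small fraction of the dimensions of the space of maps. It is therefore not clear that they determine a general gate at all.

In this work we show that they do, and that almost no additional settings are required. We obtain a reconstruction guarantee that

1. holds at constant depth, with a number of AGFs whose exponent is arbitrarily close to optimal,
2. attains the optimal number of AGFs, with no logarithmic factor, at the smallest possible order of depth,
3. does not assume unitality, and
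4. is uniform over all channels and stable under noise and deviations from low rank.

Our main technical contribution is a lower bound on second moments that survives far below the depth at which designs form. It rests on the fact that an upper bound on the *number of negative eigenvalues* of a quadratic form is inherited by each gate of a circuit. The second contribution is a converse, which shows that a shallow circuit has an exponentially small overlap with most products of local unitaries.

## II. Main results

Throughout, $n$ qubits are arranged on a line and $d=2^n$. A circuit has *depth* $t$ if it consists of $t$ layers of non-overlapping gates, each acting on one qubit or two neighbouring qubits. We write $\mathcal C$ for the channel of a unitary $C$. The AGF of a channel $\mathcal X$ with $\mathcal C$ is
$$F_{\rm avg}(\mathcal C,\mathcal X)=\int \mathrm d\psi\,\langle\psi|C^\dagger\mathcal X(|\psi\rangle\langle\psi|)C|\psi\rangle .$$
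The Choi matrix $J(\mathcal X)$ has unit trace, and its rank is the Kraus rank. As in Ref. [3], errors are measured in the Frobenius norm $\|\mathcal X\|=\|J(\mathcal X)\|_2$. We denote by $\tau_r(\mathcal X)$ the sum of all but the $r$ largest eigenvalues of $J(\mathcal X)$.

We first ask which reference gates identify a channel.

**Proposition 1 (One layer suffices).** *Partition the qubits into blocks of at least $k\ge2$ qubits. Every channel of Kraus rank at most $2^k-2$ is determined, among all channels, by its AGFs with the tensor products of Clifford gates on the blocks.*

For even $n$, every unitary gate is thus identified at depth one, however complex the gate is. The hypotheses can hardly be weakened. Products of single-qubit gates do not distinguish $e^{i\theta\sigma_z\otimes\sigma_z}$ from its inverse. Resetting a block of $k$ qubits to two different pure states gives two channels of Kraus rank $2^k$ with equal AGFs.

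For a quantitative statement we use two layers, in the architecture of Refs. [8, 9]. Let $2k\le n$. Divide the line into $N+1=\lfloor n/k\rfloor$ consecutive patches of between $k$ and $2k-1$ qubits. For $j=1,\dots,N$, draw an independent uniformly random Clifford gate on the patches $j$ and $j+1$. Apply the gates with odd $j$ first and those with even $j$ afterwards. We call this ensemble $\mathsf B_k$. Its circuits can be compiled to depth $O(k)$ [11].

Given data $f_i=F_{\rm avg}(\mathcal C_i,\mathcal X)+\epsilon_i$, we use the least-squares fit of Ref. [3] without the unitality constraint:
$$\text{minimise }\ \sum_{i=1}^m\bigl(F_{\rm avg}(\mathcal C_i,\mathcal Z)-f_i\bigr)^2\quad\text{over all channels }\mathcal Z. \tag{1}$$

**Theorem 2 (Recovery guarantee for shallow circuits).** *There are absolute constants $c,c_0>0$ with the following property. Let $r,k$ be positive integers with $16r\le 2^k$ and $2k\le n$, and set*
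$$\delta=\frac{c_0\,r^2}{k\,2^k}.$$
*Draw $m\ge c\,r\,d^{2+\delta}$ circuits independently from $\mathsf B_k$. With probability at least $1-\exp(-m/(c\,r\,d^{\delta}))$, for every channel $\mathcal X$ and every $\epsilon\in\mathbb R^m$, each minimiser $\mathcal Z^\sharp$ of (1) satisfies*
$$\|\mathcal Z^\sharp-\mathcal X\|\le c\,d^{\delta}\left(\frac{\tau_r(\mathcal X)}{\sqrt r}+\frac{d^2}{\sqrt m}\|\epsilon\|_{\ell_2}\right). \tag{2}$$

Some remarks are in order.

(i) For fixed $r$, a constant $k$ makes $\delta$ as small as desired. The depth is then independent of the number of qubits.

(ii) For $k=\lceil\log_2(16r^2n)\rceil$ we have $d^\delta=O(1)$. This choice is admissible for $r=1$ and $n\ge18$, and for all $r\le d^{1/5}$ once $n$ is large. Hence $O(rd^2)$ AGFs at depth $O(\log(rn))$ suffice. This number is optimal, since the channels of Kraus rank $r$ form a manifold of dimension $2rd^2-d^2-r^2$.

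(iii) For $n\ge8$ and $k=\lfloor n/2\rfloor$, the ensemble is the full Clifford group. Taking $r=1$ gives the main theorem of Ref. [3] without its logarithm. The proof applies to every channel $\mathcal Z^\sharp$ that fits the data at least as well as $\mathcal X$, so it also covers the fit over unital channels used there.

(iv) AGFs do not depend on the non-unital part of a channel. By (2), complete positivity and low rank nevertheless fix that part. Robustness against non-unitality was left open in Ref. [3].

The proof in Ref. [3] uses that the Clifford group is a 2-design, so that the second moment of the AGFs is essentially the Frobenius norm on unital maps. For $\mathsf B_k$ with fixed $k$, the second moment vanishes in most directions. We bound it from below only on the cone of matrices with few negative eigenvalues, which contains the errors of (1) for low-rank channels. The closest precedent known to us is qualitative: Carmeli et al. [12] showed that the ability to identify pure states among all states is preserved under tensor products of measurements. Our comparison is quantitative and allows for overlapping gates.

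Our last result shows that the dependence on the depth cannot be improved.

**Theorem 3 (Lower bound on the depth).** *Let $C_1,\dots,C_m$ be arbitrary circuits of depth $t$. Suppose that some algorithm maps the noisy AGFs of every unitary channel $\mathcal X$ to an estimate with*
$$\|\widehat{\mathcal X}-\mathcal X\|\le A\,\frac{d^2}{\sqrt m}\|\epsilon\|_{\ell_2}\qquad\text{for all }\epsilon\in\mathbb R^m.$$
*Then*
$$A^2m\ge\frac{\Gamma d^2}{8},\qquad\text{where }\ \Gamma=\exp\left(16^{-t-1}\left\lfloor\frac{n}{2t+1}\right\rfloor\right). \tag{3}$$
*If the $C_i$ are Clifford circuits, then also $m\ge\sqrt\Gamma\,(d^2-1)$, whatever the value of $A$. Moreover, if $2t+1\le n$, there are two distinct channels of Kraus rank $2^{4t+1}$ whose AGFs agree for all circuits of depth $t$.*

Theorem 2 with $r=1$ achieves $A^2m=O(d^{2+3\delta})$ at depth $O(k)$. For every sufficiently large fixed $t$, the best achievable value as $n\to\infty$ is therefore
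$$A^2m=d^{\,2+2^{-\Theta(t)}} .$$
Similarly, a guarantee for Kraus rank $r$ with $A=O(1)$ and $m=O(rd^2)$ requires $\Gamma=O(r)$. It also requires $r<2^{4t+1}$, unless $t\ge n/2$. Together these conditions give $t=\Omega(\log(rn))$, which matches remark (ii).

## III. Conclusion and outlook

We have determined the trade-off between the depth of the reference gates and the cost of stable tomography from AGFs. (i) One layer of two-qubit Clifford gates identifies every unitary. (ii) Constant depth brings the exponent of the number of AGFs arbitrarily close to its optimal value. (iii) Logarithmic depth is necessary and sufficient for the optimal number together with the noise bound of Ref. [3].

The results are asymptotic, and the constants in our proof are large. They concern the reference gates, and not the random sequences with which a benchmarking experiment would estimate each AGF. It would be interesting to shorten those as well. Theorem 3 also leaves open whether $O(d^2)$ AGFs at constant depth can suffice when there is no noise.

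## IV. Details and proofs

Section IV A treats the second moment and proves Proposition 1. Section IV B bounds fourth moments. Section IV C passes from expectation values to $m$ samples, and Section IV D proves Theorem 2. Theorem 3 is proved in Section IV E.

We set $D=d^2$ and $q=2^k$. Schatten norms are denoted by $\|\cdot\|_p$, and Pauli operators are taken to be Hermitian. For a $Q\times Q$ matrix $C$ let
$$a(C)=\sqrt Q\,\sum_{j=1}^Q C|j\rangle\otimes|j\rangle .$$
For a random circuit $C$ on $n$ qubits and a Hermitian $D\times D$ matrix $Z$, we write
$$a=a(C),\qquad S_Z=a^\dagger Za,\qquad \|Z\|_{\rm P}=\max_P|\operatorname{Tr}PZ| ,$$
where $P$ runs over the Pauli operators on $2n$ qubits. Then $a^\dagger a=D$, and the standard formula for the AGF reads
$$F_{\rm avg}(\mathcal C,\mathcal X)=\frac{S_{J(\mathcal X)}+d}{d(d+1)}. \tag{4}$$
For a unitary $U$ we have $S_{J(\mathcal U)}=|\operatorname{Tr}C^\dagger U|^2$.

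If $C$ consists of independent uniformly random Clifford gates that touch every qubit, its average is the completely depolarising channel. Hence $\mathbb E\,aa^\dagger=\mathbb 1$ and $\mathbb E S_Z=\operatorname{Tr}Z$.

### A. The second moment

Let $\mathcal N_\nu$ denote the closed cone of Hermitian matrices with at most $\nu$ negative eigenvalues. Every $H\in\mathcal N_\nu$ satisfies
$$\|H\|_1\le\operatorname{Tr}H+2\sqrt\nu\,\|H\|_2 . \tag{5}$$
Also $L^\dagger HL\in\mathcal N_\nu$ for every linear map $L$. Indeed, $L$ maps a subspace on which $L^\dagger HL$ is negative definite injectively to one on which $H$ is negative definite.

The main result of this section reduces a circuit to its gates.

**Lemma 4 (Gaussian comparison).** *Let $C$ be a circuit of $N$ independent uniformly random Clifford gates that touch every qubit. Let $\kappa_0\ge0$. Suppose that the vector $u=a(C')$ of each gate $C'$ satisfies*
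$$\mathbb E(u^\dagger Hu)^2\ge\kappa_0\bigl[(\operatorname{Tr}H)^2+\|H\|_2^2\bigr]\quad\text{for all }H\in\mathcal N_\nu. \tag{6}$$
*Then $\mathbb ES_Z^2\ge\kappa_0^N\bigl[(\operatorname{Tr}Z)^2+\|Z\|_2^2\bigr]$ for all $Z\in\mathcal N_\nu$.*

*Proof.* We replace the gates one at a time, as in Lindeberg's method. A gate of dimension $Q$ is replaced by a matrix $G$ with independent complex Gaussian entries of variance $1/Q$. Then $g=a(G)$ is a standard complex Gaussian vector, so that
$$\mathbb E(g^\dagger Hg)^2=(\operatorname{Tr}H)^2+\|H\|_2^2 .$$

Condition on all gates but one, whether or not they have been replaced. The circuit is linear in the remaining gate, so $a=Lu$ for a fixed map $L$. Since $L^\dagger ZL\in\mathcal N_\nu$, hypothesis (6) gives
$$\mathbb E(u^\dagger L^\dagger ZLu)^2\ge\kappa_0\,\mathbb E(g^\dagger L^\dagger ZLg)^2 .$$
After $N$ steps we obtain $\mathbb ES_Z^2\ge\kappa_0^N\,\mathbb E(\tilde a^\dagger Z\tilde a)^2$, where $\tilde a$ belongs to the fully Gaussian circuit. As $\mathbb E\,gg^\dagger=\mathbb E\,uu^\dagger$, we still have $\mathbb E\,\tilde a\tilde a^\dagger=\mathbb 1$.

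By Wick's formula, $\mathbb E(\tilde a\tilde a^\dagger)^{\otimes2}$ is a sum over the choices of a straight or a crossed pairing at each gate. Internal wires close into loops and contribute positive factors. Each term is therefore a positive multiple of the swap $\mathbb F_E$ of the two copies on the set $E$ of input and output qubits attached to crossed gates. Its contribution is non-negative, because
$$\operatorname{Tr}[\mathbb F_E\,Z\otimes Z]=\|\operatorname{Tr}_{E^c}Z\|_2^2 .$$
The all-straight term is $(\mathbb E\,\tilde a\tilde a^\dagger)^{\otimes2}=\mathbb 1$, and the all-crossed term is the full swap. These two contribute $(\operatorname{Tr}Z)^2+\|Z\|_2^2$. ∎

**Lemma 5 (A single gate).** *Let $\nu\ge1$. For a uniformly random Clifford gate of dimension $Q$, inequality (6) holds with $\kappa_0=1-10\nu/Q$. If $\nu\le Q-2$, it holds with some $\kappa_0>0$.*

*Proof.* The Clifford group is a unitary 2-design, so the Weingarten formula gives
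$$\mathbb E(u^\dagger Hu)^2=\frac{Q^2}{Q^2-1}\left[(\operatorname{Tr}H)^2+\|H\|_2^2-\frac{\|\operatorname{Tr}_1H\|_2^2+\|\operatorname{Tr}_2H\|_2^2}{Q}\right]. \tag{7}$$
By (5) and Cauchy–Schwarz,
$$\|\operatorname{Tr}_jH\|_2^2\le\|H\|_1^2\le5\nu\bigl[(\operatorname{Tr}H)^2+\|H\|_2^2\bigr].$$
This proves the first claim.

For the second, write $H=h\mathbb 1+H_1\otimes\mathbb 1+\mathbb 1\otimes H_2+H_0$, where $H_1,H_2$ are traceless and both partial traces of $H_0$ vanish. Then (7) equals $(\operatorname{Tr}H)^2+\frac{Q^2}{Q^2-1}\|H_0\|_2^2$. Suppose that this vanishes and $H\neq0$. The eigenvalues of $H$ are then the numbers $x_i+y_j$, where $x,y\in\mathbb R^Q$ each sum to zero and are not both zero. By symmetry, assume $y\ne0$.

For a uniformly random permutation $\pi$, the $Q$ numbers $x_i+y_{\pi(i)}$ sum to zero. The vector $y$ is not constant, so it has at least $Q$ distinct, equally likely rearrangements. Hence these numbers all vanish with probability at most $1/Q$, and otherwise one of them is negative. The expected number of negative ones is the number of negative eigenvalues of $H$ divided by $Q$. Thus $H$ has at least $Q-1$ negative eigenvalues.

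Consequently (7) is positive on the unit sphere of $\mathcal N_{Q-2}$, and compactness concludes the proof. ∎

*Proof of Proposition 1.* Let $\mathcal X$ have Kraus rank $r\le2^k-2$, and let $\mathcal Z$ be a channel with the same AGFs. Then $Z=J(\mathcal Z)-J(\mathcal X)$ lies in $\mathcal N_r$. By (4), $S_Z=0$ for every product of Clifford gates on the blocks. Lemmas 4 and 5 give $Z=0$. ∎

### B. A mixed fourth moment bound

In Sections IV B–D, the circuit $C$ is drawn from $\mathsf B_k$ under the hypotheses of Theorem 2. We put
$$s=16r,\qquad K=30\exp(58s^2N/q),$$
$$\Omega=\{Z=Z^\dagger:\ \operatorname{Tr}Z=0,\ \|Z\|_2\le1,\ \|Z\|_1\le\sqrt s\}.$$

**Lemma 6 (Fourth moments).** *Let $Z_1,\dots,Z_4$ be Hermitian with $|\operatorname{Tr}Z_l|\le1$, $\|Z_l\|_2\le1$ and $\|Z_l\|_1\le\sqrt s$. Then*
$$|\mathbb E\,S_{Z_1}S_{Z_2}S_{Z_3}S_{Z_4}|\le K-1+\|Z_3\|_{\rm P}\|Z_4\|_{\rm P}.$$

We will use the following special cases. Let $Y,Z\in\Omega$ and $h\ge\max\{1,\|Y\|_{\rm P}\}$, and let $B\succeq0$ with $\operatorname{Tr}B\le1$. Since $S_{\mathbb 1/D}=1$ and $\|B\|_{\rm P}\le1$,
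$$\mathbb ES_Z^2\le K,\qquad\mathbb ES_B^2\le K,\qquad\mathbb ES_Y^2S_B^2\le K,\qquad\mathbb ES_Z^2S_Y^2\le Kh^2. \tag{8}$$

The proof expands each gate in its commutant. Zhao [10] used such an expansion to bound overlaps of states generated by two-layer Clifford circuits. We need the following known description of the commutant.

**Fact** ([13], and [14, Theorem 4.3]). Let $\Sigma$ consist of the following 30 four-dimensional subspaces of $\mathbb F_2^4\oplus\mathbb F_2^4$:
$$T_\pi=\{(\pi x,x):x\in\mathbb F_2^4\}\quad(\pi\in S_4),$$
$$T'_\pi=\{(\pi x+z,x):\ x\text{ of even weight},\ z\in\{0000,1111\}\}\quad(\pi\in S_3).$$
Put $R_T=\sum_{(y,x)\in T}|y\rangle\langle x|$. For $b\ge3$, the operators $R_T^{\otimes b}$ with $T\in\Sigma$ form a basis of the commutant of the fourth tensor power of the $b$-qubit Clifford group.

The operator $R_{T_\pi}$ permutes four copies of a qubit. Moreover $R_{T'_\pi}=\omega R_{T_\pi}$, where $\omega=\frac12\sum_PP^{\otimes4}$ is a sum over the single-qubit Pauli operators. The operator $\omega$ is positive semidefinite and commutes with the permutations.

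*Proof of Lemma 6.*

*Expansion.* Define the normalised Gram matrix
$$\mathsf G_b(T,T')=16^{-b}\bigl(\operatorname{Tr}R_T^\dagger R_{T'}\bigr)^b=(|T\cap T'|/16)^b .$$
It is symmetric, with unit diagonal and off-diagonal entries at most $2^{-b}$. For $b\ge k$, the absolute row sums of $\mathsf G_b-\mathbb 1$ are at most $29/q$. For $b\ge2k$, the same bound holds for $\mathsf G_b^{-1}-\mathbb 1$, by the Neumann series and $q\ge16$.

The four-fold twirl by a gate on $b$ qubits is the orthogonal projection onto the commutant,
$$X\mapsto16^{-b}\sum_{T,T'\in\Sigma}\mathsf G_b^{-1}(T,T')\,R_T^{\otimes b}\operatorname{Tr}\bigl[(R_{T'}^{\otimes b})^\dagger X\bigr].$$
We compose these maps. Each gate carries an output label and an input label, joined by an edge with weight $\mathsf G_b^{-1}$. Each shared patch, of $b'$ qubits, joins the output label of one gate to the input label of another with weight $16^{b'}\mathsf G_{b'}$. The resulting graph is a tree with $2N$ vertices. The powers of 16 multiply to $d^{-4}$, which cancels the normalisation of $a$. As the $R_T$ are real,
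$$\mathbb E(aa^\dagger)^{\otimes4}=\sum_{\mathbf T\in\Sigma^{2N}}w(\mathbf T)\,R_{\mathbf T}.$$
Here $w(\mathbf T)$ is the product of the entries of $\mathsf G_b^{-1}$ and $\mathsf G_{b'}$ along the edges. The operator $R_{\mathbf T}$ is a tensor product with one factor $R_T$ for each of the $2n$ input and output qubits, given by the adjacent label.

Write each edge matrix as the identity plus a remainder, expand the product, and sum over the labels starting from the leaves. This yields
$$\sum_{\mathbf T}\bigl|w(\mathbf T)-1[\mathbf T\text{ is constant}]\bigr|\le30\bigl((1+29/q)^{2N-1}-1\bigr)\le30\bigl(e^{58N/q}-1\bigr). \tag{9}$$

*Arbitrary labels.* We have $R_{\mathbf T}=\omega_EV$, where $\omega_E\succeq0$ is the product of the operators $\omega$ on a set $E$ of qubits and $V$ is a unitary commuting with $\omega_E$. Let $x=x_1\otimes\dots\otimes x_4$ with unit vectors $x_l\in\mathbb C^D$. Then
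$$|x^\dagger R_{\mathbf T}x|=|x^\dagger\omega_E^{1/2}V\omega_E^{1/2}x|\le x^\dagger\omega_Ex=2^{-|E|}\sum_{P\text{ on }E}\ \prod_{l=1}^4x_l^\dagger Px_l\le1 .$$
The last step uses $|x_l^\dagger Px_l|\le1$, Cauchy–Schwarz and $\sum_P(x_l^\dagger Px_l)^2\le2^{|E|}$. The spectral decompositions of the $Z_l$ now give $|\operatorname{Tr}[R_{\mathbf T}\bigotimes_lZ_l]|\le s^2$. The remainder in (9) therefore contributes at most
$$30s^2\bigl(e^{58N/q}-1\bigr)\le K-30 .$$

*Constant labels.* Each of the 24 labels $T_\pi$ gives a product of traces along the cycles of $\pi$. Its modulus is at most one.

The label $T'_{\rm id}$ gives $D^{-1}\sum_P\prod_l\operatorname{Tr}PZ_l$. Since $\sum_P(\operatorname{Tr}PZ_l)^2\le D$, its modulus is at most $\|Z_3\|_{\rm P}\|Z_4\|_{\rm P}$.

For each of the other five labels $T'_\pi$, choose $l\le3$ with $\pi(l)\ne l$. Split the four copies into the pair $\{l,4\}$ and its complement. This splitting is not preserved by $\pi$. Suppose that $(y,x)\in T'_\pi$ and that both $x$ and $y$ vanish on one of the pairs. If $x\ne0$, then $x$ and $y$ both have weight two and equal the indicator of the other pair. Then $\pi$ would preserve the splitting. Hence $x=0$, and so $y=0$.

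Thus $T'_\pi$ projects bijectively onto the four coordinates belonging to either pair. Its contribution therefore pairs the entries of $Z_l\otimes Z_4$ with a rearrangement of the entries of the tensor product of the other two matrices. By Cauchy–Schwarz, its modulus is at most one.

The total is at most $(K-30)+29+\|Z_3\|_{\rm P}\|Z_4\|_{\rm P}$. ∎

### C. From expectation values to samples

Let $a_1,\dots,a_m$ be independent copies of $a$, and write $S_{Z,i}=a_i^\dagger Za_i$. Fix $0<\alpha\le1$ and set $\gamma=\alpha/(8K)$. The goal of this section is the following statement.

**Lemma 7 (Uniform lower bound).** *There is an absolute constant $c_1$ such that for $m\ge c_1sD/\gamma^6$, with probability at least $1-e^{-\gamma^4m/s}$, every $Z\in\Omega$ with $\mathbb ES_Z^2\ge4\alpha$ satisfies*
$$\sum_{i=1}^mS_{Z,i}^2\ge\frac{\alpha^2m}{16K}. \tag{10}$$

We first prove (10) for all $Z$ that are correlated with one fixed matrix. We use the regulariser $\operatorname{Tr}\sqrt\rho$ of Allen-Zhu, Liao and Orecchia [15]. It is a form of the barrier method [16], which was applied to random vectors in Ref. [17]. The doubling into two positive blocks is borrowed from online matrix prediction [18].

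**Lemma 8 (One direction).** *Let $Y\in\Omega$ and $\max\{1,\|Y\|_{\rm P}\}\le h\le\sqrt s$, and let $m\ge2sD/\gamma^2$. With probability at least $1-\exp(-10\gamma^4m/h^2)$, inequality (10) holds for all $Z$ in*
$$\Omega_Y=\{Z\in\Omega:\ \mathbb ES_YS_Z\ge\alpha\}.$$

*Proof.* Assume that $\Omega_Y$ is not empty. Define
$$\mathcal D=\{\rho=\rho_+\oplus\rho_-\succeq0:\ \operatorname{Tr}\rho\le2\sqrt s,\ \rho_+-\rho_-\in\Omega_Y\}.$$
This set is compact and convex, and it contains a positive definite matrix. Every $Z\in\Omega_Y$ equals $\rho_+-\rho_-$ for some $\rho\in\mathcal D$. On $\mathcal D$ we have $\operatorname{Tr}\sqrt\rho\le\beta:=2\sqrt D\,s^{1/4}$. Put $\eta=\gamma/(4\sqrt s\,\beta)$.

We will choose real weights $w_i$ successively. They define
$$M_i=\sum_{j\le i}w_j\bigl(a_ja_j^\dagger\oplus(-a_ja_j^\dagger)\bigr),\qquad\Phi_i=\min_{\rho\in\mathcal D}\Bigl[\operatorname{Tr}\rho M_i-\frac2\eta\operatorname{Tr}\sqrt\rho\Bigr].$$
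Note that $\Phi_0\ge-2\beta/\eta=-32sD/\gamma$.

*Choice of the weights.* Let $\rho$ attain $\Phi_{i-1}$, chosen as a function of $a_1,\dots,a_{i-1}$. It is positive definite, because the square root has infinite slope at zero. Set
$$\hat Z=\rho_+-\rho_-,\qquad B_1=\frac{\rho_++\rho_-}{2\sqrt s},\qquad B_2=\frac{\sqrt{\rho_+}+\sqrt{\rho_-}}{\beta},\qquad B=\frac{B_1+B_2}2 .$$
Then $\hat Z\in\Omega_Y$, $B\succeq0$ and $\operatorname{Tr}B\le1$. With all variables $S$ evaluated at $a=a_i$, define
$$v=|S_YS_{\hat Z}|+S_Y^2(1+S_B^2),\qquad w_i=S_Y\,1[v\le h^2/\gamma^2],$$
$$\xi_i=w_iS_{\hat Z}-\gamma w_i^2(1+S_B^2).$$

*One step of the potential.* Let $G=G_+\oplus G_-=\eta\sqrt\rho$. Since $|w_i|S_B\le h/\gamma$,
$$|w_i|\,a^\dagger G_\pm a\le2\eta\beta|w_i|S_B\le\frac{h}{2\sqrt s}\le\frac12 . \tag{11}$$
Hence $H=G^{-1}+M_i-M_{i-1}$ is positive definite.

Let $\sigma\in\mathcal D$. The optimality of $\rho$ gives $\operatorname{Tr}[(\sigma-\rho)(M_{i-1}-G^{-1})]\ge0$. Therefore
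$$\begin{aligned}\operatorname{Tr}\sigma M_i-\tfrac2\eta\operatorname{Tr}\sqrt\sigma&\ge\Phi_{i-1}+\eta^{-2}\operatorname{Tr}G+\operatorname{Tr}\sigma H-\tfrac2\eta\operatorname{Tr}\sqrt\sigma\\&\ge\Phi_{i-1}+\eta^{-2}\bigl(\operatorname{Tr}G-\operatorname{Tr}H^{-1}\bigr).\end{aligned}$$
The second line follows by expanding $\|\sqrt\sigma H^{1/2}-\eta^{-1}H^{-1/2}\|_2^2\ge0$. The Sherman–Morrison formula and (11) now yield
$$\begin{aligned}\Phi_i-\Phi_{i-1}&\ge\frac{w_i\,a^\dagger\rho_+a}{1+w_i\,a^\dagger G_+a}-\frac{w_i\,a^\dagger\rho_-a}{1-w_i\,a^\dagger G_-a}\\&\ge w_iS_{\hat Z}-2w_i^2\sum_\pm(a^\dagger\rho_\pm a)(a^\dagger G_\pm a)\\&\ge w_iS_{\hat Z}-\gamma w_i^2S_{B_1}S_{B_2}\ \ge\ \xi_i+\gamma w_i^2 .\end{aligned}$$
For every $Z\in\Omega_Y$ we have $\sum_iw_iS_{Z,i}\ge\Phi_m$. Summing over $i$ and completing the square gives
$$\frac1{4\gamma}\sum_iS_{Z,i}^2\ge\sum_i\bigl(w_iS_{Z,i}-\gamma w_i^2\bigr)\ge\sum_i\xi_i-\frac{32sD}\gamma . \tag{12}$$

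*Concentration.* The right-hand side of (12) does not depend on $Z$. Condition on $a_1,\dots,a_{i-1}$. By (8) we have $\mathbb Ev\le3K$, so $v>h^2/\gamma^2$ has probability at most $3K\gamma^2/h^2$. Cauchy–Schwarz and (8) give
$$\mathbb E\xi_i\ge\alpha-\sqrt{Kh^2}\sqrt{3K\gamma^2/h^2}-2K\gamma\ge\alpha-4K\gamma=\alpha/2 .$$
Furthermore $|\xi_i|\le\min\{v,h^2/\gamma^2\}$, and hence $\mathbb E\xi_i^2\le3Kh^2/\gamma^2$. For $\lambda=\gamma^3/(3h^2)$ we have $\lambda|\xi_i|\le1$, so
$$\mathbb Ee^{-\lambda\xi_i}\le1-\lambda\alpha/2+\lambda^2\,\mathbb E\xi_i^2\le e^{-3\lambda\alpha/8}.$$
Iterating this bound and applying Markov's inequality, we obtain
$$\mathbb P\Bigl[\sum_i\xi_i<\frac{\alpha m}4\Bigr]\le e^{-\lambda\alpha m/8}=e^{-K\gamma^4m/(3h^2)}\le e^{-10\gamma^4m/h^2}.$$
Finally, $32sD/\gamma\le16\gamma m\le\alpha m/8$. Outside the exceptional event, (12) thus gives $\sum_iS_{Z,i}^2\ge\gamma\alpha m/2$, which is (10). ∎

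The probability bound in Lemma 8 deteriorates when $Y$ has large Pauli coefficients. The next lemma shows that few such $Y$ are needed. Its first part uses the mistake bound for online learning of quantum states [19].

**Lemma 9 (Two nets).**

*(a) The set $\Omega$ has a $2$-net $\mathcal Y\subset\Omega$ in the norm $\|\cdot\|_{\rm P}$ with $\ln|\mathcal Y|=O(sn^2)$.*

*(b) For every $\varepsilon>0$, the set $\Omega'=\{W\in\Omega:\|W\|_{\rm P}\le1\}$ has an $\varepsilon$-net $\mathcal W\subset\Omega'$ in the seminorm $(\mathbb ES_W^2)^{1/2}$ with $\ln|\mathcal W|=O(sDK/\varepsilon^2)$.*

*Proof.* (a) Let $\rho$ be a density matrix and $\mu=1/(2\sqrt s)$. Start from $H=0$ and put $\sigma=e^H/\operatorname{Tr}e^H$. As long as a signed Pauli operator $P$ satisfies $\operatorname{Tr}P(\rho-\sigma)>2\mu$, replace $H$ by $H+\mu P$.

The quantity $\ln\operatorname{Tr}e^H-\operatorname{Tr}\rho H$ is non-negative and starts at $\ln D$. By the Golden–Thompson inequality and $e^{\mu P}\preceq(1+\mu^2)\mathbb 1+\mu P$, each step decreases it by at least $\mu^2$. The process therefore stops after at most $4s\ln D$ steps. Thus every $\rho$ is within $1/\sqrt s$ of a member of a fixed list of at most $(2D^2+1)^{4s\ln D}$ states.

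Every $Z\in\Omega$ equals $\frac{\sqrt s}2(\rho-\rho')$ for two density matrices. Hence $\Omega$ is covered by $e^{O(sn^2)}$ balls of radius one. Choose a point of $\Omega$ in each ball that meets $\Omega$.

(b) Let $\Xi$ be a centred Gaussian Hermitian matrix with $\mathbb E(\operatorname{Tr}\Xi W)^2=\mathbb ES_W^2$ for all Hermitian $W$. By (8), $x^\dagger\Xi x$ has variance at most $K$ for every unit vector $x$. A $1/4$-net of the unit sphere with at most $9^{2D}$ points gives $\mathbb E\|\Xi\|_\infty=O(\sqrt{KD})$. Hence $\mathbb E\sup_{W\in\Omega'}\operatorname{Tr}\Xi W=O(\sqrt{sKD})$.

By Sudakov's inequality [20, Section 7.4], this expectation is at least a constant times $\varepsilon\sqrt{\ln|\mathcal W|}$ for every $\varepsilon$-separated subset $\mathcal W\subset\Omega'$. A maximal such subset is the required net. ∎

*Proof of Lemma 7.* Take the nets of Lemma 9 with $\varepsilon=\alpha/(2\sqrt K)$. Then $\ln|\mathcal W|=O(sD/\gamma^2)$. Since $s\le d$, we also have $\ln|\mathcal Y|=O(D)$. For large $c_1$ it follows that $\ln|\mathcal Y|\le\gamma^4m/s$ and $\ln|\mathcal W|\le\gamma^4m$.

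Apply Lemma 8 to all elements of $\mathcal Y$ with $h=\sqrt s$, and to all elements of $\mathcal W$ with $h=1$. The total failure probability is at most $2e^{-9\gamma^4m/s}\le e^{-\gamma^4m/s}$.

Now let $Z\in\Omega$ with $\mathbb ES_Z^2\ge4\alpha$. Choose $Y\in\mathcal Y$ with $\|Z-Y\|_{\rm P}\le2$. Then $(Z-Y)/2\in\Omega'$, so it is within $\varepsilon$ of some $W\in\mathcal W$. By (8),
$$4\alpha\le\mathbb ES_Z^2\le\mathbb ES_ZS_Y+2\,\mathbb ES_ZS_W+2\sqrt K\varepsilon .$$
The last term equals $\alpha$. Hence $Z\in\Omega_Y$ or $Z\in\Omega_W$, and (10) follows. ∎

### D. Proof of Theorem 2 (recovery guarantee)

Set $\alpha=1/(16K)$, so that $\gamma=1/(128K^2)$, and set $\theta=1/(5K)$. We work on the event of Lemma 7, which depends on neither $\mathcal X$ nor $\epsilon$.

Write $X=J(\mathcal X)$, $\tau=\tau_r(\mathcal X)$ and $\zeta=\|\mathcal Z^\sharp-\mathcal X\|$. Suppose that $\zeta>5K\tau/\sqrt r$. Let $X'$ be the part of $X$ belonging to its $2r$ largest eigenvalues, and put
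$$Z=\frac{J(\mathcal Z^\sharp)-X}{\zeta},\qquad\Delta=\frac{X-X'}{\zeta}\succeq0 .$$
We verify the hypotheses of Lemma 7 for $Z$.

The eigenvalues of $X-X'$ are at most $\tau/r$ and sum to at most $\tau$. Hence $\operatorname{Tr}\Delta\le\theta\sqrt r$ and $\|\Delta\|_2\le\theta$. The matrix $Z+\Delta=(J(\mathcal Z^\sharp)-X')/\zeta$ lies in $\mathcal N_{2r}$. By (5) and $\theta\le1/150$,
$$\|Z\|_1\le2\theta\sqrt r+2\sqrt{2r}\,(1+\theta)\le\sqrt s .$$
Thus $Z\in\Omega$. Likewise, $\Delta_0=\Delta-(\operatorname{Tr}\Delta)\mathbb 1/D$ lies in $\theta\,\Omega$.

Every gate has dimension at least $q^2$. Lemmas 4 and 5 therefore apply to $Z+\Delta$ with the constant $\kappa=(1-20r/q^2)^N$. It satisfies
$$\kappa\ge e^{-40rN/q^2}\ge1/K,\qquad r(1-\kappa)\le20r^2N/q^2\le K .$$
We have $S_{Z+\Delta}=S_{Z+\Delta_0}+\operatorname{Tr}\Delta$, and the first summand has mean zero. Consequently
$$\mathbb ES_{Z+\Delta_0}^2\ge\kappa\|Z+\Delta\|_2^2-(1-\kappa)(\operatorname{Tr}\Delta)^2\ge\frac{(1-\theta)^2}K-K\theta^2\ge\frac{0.9}K .$$
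By (8), $\mathbb ES_{\Delta_0}^2\le K\theta^2=0.04/K$. The triangle inequality gives $\mathbb ES_Z^2\ge1/(4K)=4\alpha$.

Lemma 7 now yields $\sum_iS_{Z,i}^2\ge m/(2^{12}K^3)$. On the other hand, $\mathcal Z^\sharp$ fits the data at least as well as $\mathcal X$. Their vectors of AGFs thus differ by at most $2\|\epsilon\|_{\ell_2}$. By (4),
$$\zeta\Bigl(\sum_iS_{Z,i}^2\Bigr)^{1/2}\le2d(d+1)\|\epsilon\|_{\ell_2}.$$
Including the case $\zeta\le5K\tau/\sqrt r$, we have shown that
$$\zeta\le5K\frac{\tau}{\sqrt r}+256K^{3/2}\frac{d^2}{\sqrt m}\|\epsilon\|_{\ell_2}.$$

Lemma 7 requires $m$ to exceed a constant times $K^{12}rd^2$. Its failure probability is $\exp(-m/(2^{32}K^8r))$. Since $N\le n/k$ and $s=16r$, we have $K^{12}\le30^{12}d^\delta$ for $c_0=3\cdot10^5$. The theorem follows for a sufficiently large absolute constant $c$. ∎

### E. Optimality of the depth

Let $\ell=2t+1$. Choose $L=\lfloor n/\ell\rfloor$ disjoint windows of $\ell$ consecutive qubits. Let $\sigma_j$ be the Pauli operator $\sigma_z$ on the central qubit of window $j$. If $C$ has depth $t$, then $C\sigma_jC^\dagger$ is supported in window $j$.

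Let $V$ be a product of independent uniformly random Clifford gates on the windows. Let $P$ be an independent uniformly random Pauli operator on all $n$ qubits. The proof of Theorem 3 rests on the following estimate.

**Lemma 10 (Small overlaps).** *Every circuit $C$ of depth $t$ satisfies $\mathbb E|\operatorname{Tr}C^\dagger VP|\le\Gamma^{-1/2}$.*

*Proof.* Fix $V$ and put $M=C^\dagger V$. The numbers $p(P)=|\operatorname{Tr}MP|^2/d^2$ form a probability distribution on the Pauli operators. Let $\chi_j(P)=\pm1$ according to whether $P$ commutes or anticommutes with $\sigma_j$. For $E\subset\{1,\dots,L\}$ write $\sigma_E=\prod_{j\in E}\sigma_j$. Expanding $M$ in the Pauli basis gives
$$\sum_Pp(P)\prod_{j\in E}\chi_j(P)=\frac1d\operatorname{Tr}[M\sigma_EM^\dagger\sigma_E]=\frac1d\operatorname{Tr}[V\sigma_EV^\dagger\,C\sigma_EC^\dagger]=\prod_{j\in E}b_j ,$$
where $b_j=d^{-1}\operatorname{Tr}[V\sigma_jV^\dagger C\sigma_jC^\dagger]$. The last equality holds because the windows are disjoint.

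Under $p$, the signs $\chi_j$ are thus independent with means $b_j$. Under the uniform distribution they are independent and unbiased. Applying Cauchy–Schwarz on each set of Pauli operators with given signs, we obtain
$$\mathbb E_P|\operatorname{Tr}MP|=\sum_P\sqrt{p(P)/d^2}\le\prod_{j=1}^L\frac{\sqrt{1+b_j}+\sqrt{1-b_j}}2\le\prod_{j=1}^L\Bigl(1-\frac{b_j^2}8\Bigr).$$

Now average over $V$. The $b_j$ are independent. Up to a sign, $V\sigma_jV^\dagger$ is uniform over the non-identity Pauli operators of its window. As $C\sigma_jC^\dagger$ is a traceless Hermitian unitary on that window, $\mathbb Eb_j^2=1/(4^\ell-1)$. The average of the product is therefore at most $\exp(-4^{-\ell}L/8)=\Gamma^{-1/2}$. ∎

*Proof of Theorem 3.* By Lemma 10, there is a Clifford unitary $U$ such that the numbers $z_i=\operatorname{Tr}C_i^\dagger U$ satisfy
$$\sum_{i=1}^m|z_i|\le m/\sqrt\Gamma . \tag{13}$$

Let $H$ be Hermitian and traceless with $\operatorname{Tr}H^2=d$, and put $U_\theta=Ue^{i\theta H}$. Then $\|\mathcal U_\theta-\mathcal U\|=\sqrt2\,|\theta|+o(\theta)$. The derivative of $|\operatorname{Tr}C_i^\dagger U_\theta|^2$ at $\theta=0$ is
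$$y_i(H)=-2\operatorname{Im}\bigl(\bar z_i\operatorname{Tr}C_i^\dagger UH\bigr).$$
On the exact AGFs of $\mathcal U_\theta$, the algorithm must return $\mathcal U_\theta$. The same data are noisy AGFs of $\mathcal U$. Applying the assumed guarantee to $\mathcal U$ and letting $\theta\to0$, we find from (4) that
$$2\le\frac{A^2}m\sum_iy_i(H)^2\qquad\text{for every such }H. \tag{14}$$

*Arbitrary circuits.* Let $I$ contain the indices of the $\min\{m,d^2/2-1\}$ largest $|z_i|$. By (13), every other index has $|z_i|\le2m/(\sqrt\Gamma d^2)$. Hence
$$\sum_{i\notin I}|z_i|^2\le\frac{2m^2}{\Gamma d^2}.$$
The traceless Hermitian matrices with $y_i(H)=0$ for all $i\in I$ form a real space of dimension at least $d^2/2$. Choose an orthogonal basis of it, normalised by $\operatorname{Tr}H^2=d$. By Bessel's inequality, the sum of $|\operatorname{Tr}C_i^\dagger UH|^2$ over this basis is at most $d^2$, so its average is at most 2. Some basis element therefore satisfies
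$$\sum_iy_i(H)^2\le8\sum_{i\notin I}|z_i|^2\le\frac{16m^2}{\Gamma d^2}.$$
Inserting this into (14) proves (3).

*Clifford circuits.* For a Clifford unitary $M$, the number $|\operatorname{Tr}M|^2=\sum_Pd^{-1}\operatorname{Tr}[PMPM^\dagger]$ is an integer. By (13), at most $m/\sqrt\Gamma$ of the $z_i$ are then non-zero. If $m/\sqrt\Gamma<d^2-1$, some non-zero traceless $H$ has $y_i(H)=0$ for all $i$. This contradicts (14).

*Higher Kraus rank.* Consider the channels
$$\mathcal X_\pm(\rho)=2^{-\ell}(\mathbb 1\pm\sigma_1)\otimes\operatorname{Tr}_{\text{window }1}\rho ,$$
which have Kraus rank $2^{2\ell-1}=2^{4t+1}$. The difference of their AGFs with $\mathcal C$ is proportional to
$$\sum_P\operatorname{Tr}\bigl[CPC^\dagger\,(\mathcal X_+-\mathcal X_-)(P)\bigr].$$
Only Pauli operators $P$ that act trivially on the first window can contribute. For these, $CPC^\dagger$ acts trivially on the central qubit of that window, whereas $(\mathcal X_+-\mathcal X_-)(P)$ acts there as $\sigma_z$. Every term vanishes. ∎

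The last argument also justifies a remark made in the introduction. A Pauli transfer matrix entry $\operatorname{Tr}[P'\mathcal X(P)]$ is invisible at depth $t$ if $P$ is trivial on some window while $P'$ is non-trivial at its centre. At most a fraction $(1-3\cdot4^{-\ell-1})^L$ of the entries can thus affect the AGFs.
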